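\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}

\title{\LARGE \bf The exact price of decentralization in robust team Markov games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust team Markov game on a network, each player is affected by its neighbors and by uncertain local parameters, and the team maximizes its worst-case return. We determine how much is lost when no central controller sees the whole state. For every graph, discount factor, and limit on the current local states that each player may inspect, the worst-case loss over all games with finite local sets and payoffs in $[0,1]$ equals the least discounted perimeter of a partition into mutually observing coalitions. This guarantee is achieved when each coalition treats its outside neighbors as part of the uncertainty. Half of the corresponding perimeter is the exact worst-case error of additive value decompositions. The games behind these formulas have large local sets, so for bounded degrees we also prove lower bounds with local sets whose size depends neither on the number of players nor on the number of observations. Consequently, on a family of bounded-degree networks, all games with bounded local sets admit arbitrarily accurate policies with boundedly many observations per player if and only if the family is hyperfinite. In that case such policies can be learned from local simulators with a number of samples per player that is independent of the network size.
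\end{abstract}

\begin{IEEEkeywords}
Robust optimal control, team Markov games, decentralized learning, networked systems, hyperfinite graphs.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{T}{eam} Markov games describe players who steer a stochastic system toward a common objective. When the transition probabilities are only known to lie in an uncertainty set, robust dynamic programming~\cite{nilim,iyengar} selects the policy with the best guaranteed return. Huang, Cao, and Wang~\cite{hcw} formulated this problem for teams and proposed an iterative scheme in which a central controller computes the policy and every player sees the whole state. They left open whether robust learning can be decentralized with guarantees, in particular in games played on networks.

With a known model, there is a general reason to expect decentralization to work. Influence travels one edge per epoch and the future is discounted, so the value of a local policy is nearly a sum of local terms on every graph~\cite{qwl}. This argument fails under uncertainty. The worst case is chosen for the team as a whole, and the choice made at one player may depend on states arbitrarily far away. It is therefore unclear which networks allow a robust team to do without its central controller, and at what cost. This paper answers both questions in the worst case over games.

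\subsection{Related work}
Scalable learning on networks rests on the exponential decay property of Qu, Wierman, and Li~\cite{qwl}; see~\cite{chakraborty,zmsw} for recent developments. Zhang \emph{et al.}~\cite{lpi} compare local policies with the centralized optimum under entropy regularization and a weak-interaction condition, and Gamarnik, Goldberg, and Weber~\cite{ggw} do so for static teams with suitably random payoffs. These works give sufficient conditions and have no model uncertainty. Recent work on robust multi-agent problems addresses the size of the joint action space~\cite{ywang} and structured computation~\cite{tensor}.

Cutting a graph into small pieces is a classical method of approximation~\cite{lt}. Graph families that can be cut cheaply are called hyperfinite~\cite{elek}, and they admit local algorithms~\cite{hkno} and approximation schemes for constraint satisfaction~\cite{rwz}. Treating neighbors as disturbances is familiar in distributed predictive control~\cite{farina}, and an optimistic counterpart yields upper bounds in multi-agent planning~\cite{oliehoek}. Our algorithm combines these ideas. The main new results are the converses, which show that its guarantee cannot be improved.

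The closest converse known to us is due to Hutchcroft, Rospuskova, and Tamuz~\cite{hrt}. They link efficient local play in a one-shot coordination game to amenability of the network. We treat all robust Markov games on the network, obtain an exact formula, allow adaptive observation of distant players, and show that the obstruction persists when the actions of different players do not interact.

The proofs use several ideas from theoretical computer science: secret sharing as a barrier to low-order approximation~\cite{bivw}, locally checkable certificates~\cite{kkp}, correlated rounding~\cite{kt}, and the local independence~\cite{schoenebeck} and error-reducing property~\cite{spielman} of sparse linear systems. The last two are usually obtained on random graphs or expanders. Here the system has to be fitted to an arbitrary given graph, with a redundancy that matches the cost of cutting that graph.

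\subsection{Contributions}
Payoffs lie in $[0,1]$, and returns are normalized to lie in $[0,1]$.

First, we give a coalition algorithm whose loss is at most a graph parameter $\Phi$, the discounted perimeter. With local simulators in place of the model, and with bounded degrees, local sets, and coalitions, the number of samples per player does not depend on the number of players (Theorem~\ref{thm:alg}).

Second, we prove that $\Phi$ is exactly the worst-case loss of the best decentralized policy, for every graph, information structure, and discount factor, when the finite local sets may be arbitrarily large (Theorem~\ref{thm:exact}). Overlapping neighborhoods, shared randomness, and complete knowledge of the past do not help in the worst case. The corresponding error of additive value decompositions is exactly $\Phi/2$.

Third, on bounded-degree graphs we prove lower bounds with bounded local sets (Theorem~\ref{thm:bounded}). One of them holds for games in which a constant joint action would be optimal if the parameters were known. The others hold under arbitrarily small uncertainty, with a smaller constant. It follows that decentralized robust control, value decomposition, and coalition learning are all possible precisely on hyperfinite families (Theorem~\ref{thm:dich}).

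\textbf{Notation}: Let $G$ be an undirected graph on $\cN=\{1,\ldots,n\}$. We write $D(i,t)=\{j:\dist(i,j)\le t\}$ and $N_i=D(i,1)$. For $C\subseteq\cN$, $\partial C$ is the set of vertices outside $C$ that have a neighbor in $C$. We write $x_C=(x_i)_{i\in C}$, and $w(C)=\sum_{i\in C}w_i$ for real weights $w_i$. The norm $\|\cdot\|$ is the supremum norm. For a vector $y$ over a finite field, $|y|$ is the number of its nonzero entries. Throughout, $\lambda\in(0,1)$, $\lambda^{\infty}=0$, and a degree bound $\Delta$ is at least $2$.

\section{Problem formulation and preliminaries}
This section describes the games, the decentralized policies, and the two graph parameters that govern the loss.

\subsection{Robust team Markov games on networks}
In a \emph{game on $G$}, player $i$ has three finite nonempty \emph{local sets}: states $\mathcal S^i$, actions $\mathcal A^i$, and uncertain parameters $\Theta^i$. At each epoch $t=1,2,\ldots$, in state $s=(s_i)$, the team chooses $a=(a_i)$. Nature sees $a$ and chooses $\theta=(\theta_i)$. The next local states are then drawn independently,
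\[
s_i'\sim p^i(\cdot\mid s_{N_i},a_{N_i},\theta_{N_i}),
\]
and player $i$ receives $r^i(s_{N_i},a_{N_i},s'_i)\in[0,1]$. This is a robust team Markov game in the sense of~\cite{hcw}, whose finite rectangular uncertainty sets are obtained by varying $\theta$.

The \emph{local size} of the game is the largest cardinality of a local set. Its \emph{uncertainty} is the largest total variation distance between two distributions $p^i(\cdot\mid s_{N_i},a_{N_i},\theta_{N_i})$ that differ only in $\theta$.

Let $r_t$ be the average payoff of the $n$ players at epoch $t$. The robust value of a team policy $\pi$ is
\[
v_\pi(s)=\inf\ \E\Big[(1-\lambda)\sum_{t\ge1}\lambda^{t-1}r_t\ \Big|\ s(1)=s\Big],
\]
where the infimum is over all strategies of nature, possibly randomized and history dependent. By~\cite{nilim,iyengar}, one stationary deterministic policy attains $v^*=\sup_\pi v_\pi$ at all states, and against a stationary policy nature loses nothing by being stationary. Thus $v^*$ is $1-\lambda$ times the robust team-optimal value function of~\cite{hcw}. We measure a policy by
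\[
\loss(\pi)=\max_s\,[v^*(s)-v_\pi(s)].
\]

\subsection{Decentralized policies and graph parameters}
\begin{definition}
An \emph{information structure} $\cI=(\cI_i)$ assigns to each player $i$ a family $\cI_i$ of subsets of $\cN$ that contains $\{i\}$ and is closed under taking subsets. A policy is \emph{$\cI$-local} if it has the following form. At each epoch, player $i$ knows all earlier states and joint actions, and a random seed shared by the team and hidden from nature. It inspects current local states one at a time, adaptively, so that the set of inspected players belongs to $\cI_i$. It then chooses its action.
\end{definition}

If $\cI_i$ consists of the subsets of $D(i,R)$, we speak of \emph{$R$-hop} policies. If it consists of all sets of at most $k$ players, we speak of \emph{$k$-local} policies. The definition is generous in order to strengthen the lower bounds. Our algorithm needs neither the past nor the seed.

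A set $C$ is a \emph{coalition} if $C\in\cI_i$ for every $i\in C$. For $k$-local policies this means $|C|\le k$. For $R$-hop policies it means that any two members are within distance $R$.

\begin{definition}
For a partition $\Pi$ of $\cN$, let $h_i\in\{1,2,\ldots,\infty\}$ be the distance from $i$ to the complement of its part. The \emph{discounted perimeter} of $\Pi$ is
\begin{equation}\label{eq:phi}
\Phi(\Pi)=\frac1n\sum_{i\in\cN}\lambda^{h_i-1}.
\end{equation}
Its minimum over partitions into coalitions is denoted by $\Phi(G,\cI)$, and by $\Phi_k(G)$ in the $k$-local case.
\end{definition}

Splitting a part into its connected components changes no $h_i$, so the parts may be taken connected. Call a pair $(i,t)$ with $t\ge1$ a \emph{cone}, with \emph{base} $D(i,t)$ and weight $\omega(i,t)=(1-\lambda)\lambda^{t-1}/n$. The base lies inside a part exactly when $t<h_i$. Hence $\Phi(\Pi)$ is the total weight of the cones whose base is not contained in a part.

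\begin{definition}
Let $\nu_k(G)$ be the least fraction of vertices whose deletion leaves only components with at most $k$ vertices. A family $\mathcal G$ of bounded-degree graphs is \emph{hyperfinite} if $\sup_{G\in\mathcal G}\nu_k(G)\to0$ as $k\to\infty$.
\end{definition}

\begin{lemma}\label{lm:compare}
If $G$ has degrees at most $\Delta$, then for every integer $t\ge0$,
\[
\nu_k(G)\le\Phi_k(G)\le\lambda^t+\Delta^{t+1}\nu_k(G).
\]
Moreover, $\Phi_k(G)\le\Gamma\,\nu_k(G)$, where
\[
\Gamma=1+\max_j\sum_{i\ne j}\lambda^{\dist(i,j)-1}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:compare}.

\section{Decentralized robust policy seeking}
We first present the algorithm and bound its loss. We then prove that the bound is optimal.

\subsection{The coalition algorithm}
A set $C$ of players can plan on its own by handing its outside neighbors over to nature. A \emph{scenario} $\zeta$ for $C$ consists of $\theta_C$ together with fictitious values $(s_j,a_j,\theta_j)$ for all $j\in\partial C$. The triple $(s_C,a_C,\zeta)$ determines the transition laws and payoff functions of all members of $C$. For a function $u$ of $s_C$, put
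\[
\psi_C(u;s_C,a_C,\zeta)=\E\Big[(1-\lambda)\sum_{i\in C}r^i+\lambda u(s'_C)\Big].
\]
Let $v_C$ be the solution of
\begin{equation}\label{eq:bell}
v_C(s_C)=\max_{a_C}\min_\zeta\ \psi_C(v_C;s_C,a_C,\zeta).
\end{equation}
For a decision rule $d_C$ mapping $s_C$ to $a_C$, let $v_C^d$ solve the same equation with $a_C=d_C(s_C)$ in place of the maximum. Both right-hand sides are $\lambda$-contractions that preserve the set of functions with values in $[0,|C|]$. So the solutions exist, are unique, and take values in this interval. Equation~\eqref{eq:bell} describes a finite robust decision process whose size does not depend on the rest of the network.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Robust coalition learning}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A partition $\Pi$, a sample size $m$, and, at each player $i$, the function $r^i$ and a simulator of $p^i$.
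\STATE For each value of $(s_{N_i},a_{N_i},\theta_{N_i})$, player $i$ draws $m$ independent samples and forms the empirical law $\hat p^i$.
\STATE Within each $C\in\Pi$, the members share $r^i$ and $\hat p^i$.
\STATE Each $C$ solves~\eqref{eq:bell} with $\hat p^i$ in place of $p^i$ and selects a maximizing rule $d_C$.
\ENSURE The stationary policy $d(s)=(d_C(s_C))_{C\in\Pi}$.
\end{algorithmic}
\end{algorithm}

If the parts are coalitions, the output of Algorithm~\ref{alg} is $\cI$-local. The next lemma, proved in Appendix~\ref{app:sandwich}, compares the values of the parts with the values of the whole game.

\begin{lemma}\label{lm:sandwich}
For every partition $\Pi$, every policy $d=(d_C)_{C\in\Pi}$ of the above form, and every state $s$,
\begin{align}
v_d(s)&\ge\frac1n\sum_{C\in\Pi}v_C^d(s_C),\label{eq:low}\\
v^*(s)&\le\frac1n\sum_{C\in\Pi}v_C(s_C)+\Phi(\Pi).\label{eq:up}
\end{align}
\end{lemma}

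\begin{theorem}\label{thm:alg}
Consider any game on $G$ and any partition $\Pi$.

(a) If each $d_C$ is a maximizing rule in~\eqref{eq:bell}, then $\loss(d)\le\Phi(\Pi)$. Moreover, $f(s)=\frac1n\sum_Cv_C(s_C)+\Phi(\Pi)/2$ satisfies $\|v^*-f\|\le\Phi(\Pi)/2$.

(b) Suppose that the degrees are at most $\Delta$, the local size is at most $A$, and the parts have at most $k$ players. If $\epsilon>0$ and
\[
m\ge\frac{2k^2\,[A\ln2+3(\Delta+1)\ln A]}{\epsilon^2(1-\lambda)^2},
\]
then the output of Algorithm~\ref{alg} satisfies $\E\loss(d)\le\Phi(\Pi)+\epsilon$.
\end{theorem}

\begin{IEEEproof}
For maximizing rules we have $v_C^d=v_C$. Part (a) then follows from Lemma~\ref{lm:sandwich} and $v_d\le v^*$.

For part (b), let $\delta_i$ be the largest total variation distance between $\hat p^i$ and $p^i$ over all arguments. The true and empirical laws of $s'_C$ are at distance at most $\delta(C)$. For $u$ with values in $[0,|C|]$, the two versions of $\psi_C$ therefore differ by at most $|C|\delta(C)$. By contraction, passing to the empirical model changes each of $v_C$ and $v_C^d$ by at most $k\delta(C)/(1-\lambda)$. In the empirical model these two functions coincide. Lemma~\ref{lm:sandwich} now gives
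\[
\loss(d)\le\Phi(\Pi)+\frac{2k}{1-\lambda}\cdot\frac1n\sum_i\delta_i.
\]
Each $\delta_i$ is the maximum of at most $J=2^AA^{3(\Delta+1)}$ deviations of an empirical frequency from its mean, one for each event and argument. By Hoeffding's lemma, each deviation is sub-Gaussian with variance parameter $1/(4m)$. Hence $\E\delta_i\le\sqrt{\ln J/(2m)}\le\epsilon(1-\lambda)/(2k)$.
\end{IEEEproof}

\subsection{The optimality analysis}
The analysis has two parts. The first allows local sets of any finite size and gives exact formulas. The second bounds the local sets and gives the characterization of networks.

\subsubsection{Unrestricted local sets}
For a family $\cF$ of subsets of $\cN$, call a function of the state \emph{$\cF$-additive} if it has the form $\sum_{S\in\cF}f_S(s_S)$. Call it \emph{$k$-additive} if $\cF$ consists of all sets of at most $k$ players.

\begin{theorem}\label{thm:exact}
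Fix any graph $G$ and any $\lambda\in(0,1)$. The suprema below are over all games on $G$, with no bound on the local size.

(a) For every information structure $\cI$,
\[
\sup_{\text{games}}\ \inf_{\cI\text{-local }\pi}\ \loss(\pi)=\Phi(G,\cI).
\]

(b) For every information structure with $\cI_i=\cF$ for all $i$,
\[
\sup_{\text{games}}\ \inf_{\cF\text{-additive }f}\ \|v^*-f\|=\tfrac12\,\Phi(G,\cI).
\]
This remains true for the supremum over games with a single joint action.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:alg}(a) gives both upper bounds. For the lower bounds we build a game in which players guess secrets, and the team is paid wherever nature fails to certify that the guesses are wrong.

\emph{The game.} Fix integers $T\ge1$ and $Q\ge2$, and consider only cones $(i,t)$ with $t\le T$. A family of cones is \emph{connected} if the intersection graph of their bases is connected. It is an \emph{obstruction} if it is connected and the union $U$ of its bases is not a coalition. For each obstruction fix a \emph{leader} $\ell\in U$ with $U\notin\cI_\ell$. Each obstruction contributes its own separate components to the states, actions, and parameters:
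\begin{itemize}
\item the initial state of each $j\in U$ contains a share $\sigma_j\in\mathbb Z_Q$, and the \emph{secret} is $\sum_{j\in U}\sigma_j$;
\item the action of $\ell$ contains a guess $g\in\mathbb Z_Q$;
\item the parameter of each $j\in U$ contains a claim $\tau_j\in\mathbb Z_Q^U$ about the whole vector of shares.
\end{itemize}
Only the actions and parameters of the first epoch matter. Every cone of the obstruction carries a \emph{check}. The check passes if the following three conditions hold: all players in the base have the same claim $\tau$; $\tau(j)=\sigma_j$ for every $j$ in the base; and, if $\ell$ is in the base, $g\ne\sum_{j\in U}\tau(j)$.

The transitions deliver the data needed for the checks. A local state is either terminal or carries a clock in $\{0,\ldots,T\}$. At clock $0$ it holds the player's shares. At clock $t\ge1$ it holds a table of the shares, first action, and first parameter of every player in $D(i,t)$. The table for $t=1$ is a function of $(s_{N_i},a_{N_i},\theta_{N_i})$. For $t\ge2$, each entry is copied from the table of a fixed member of $N_i$, which is possible because $D(i,t)=\bigcup_{j\in N_i}D(j,t-1)$. A player moves to the absorbing terminal state after clock $T$, or if the members of $N_i$ do not have a common clock. On entering clock $t$, player $i$ receives $1$ if its table shows that some check of the cone $(i,t)$ fails. All other payoffs are $0$.

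Call a state \emph{initial} if all clocks are $0$. From an initial state, the normalized return is $\omega(F)$, where $F$ is the set of cones with a failing check.

\emph{Correct guesses earn the perimeter.} Suppose that every guess equals its secret. If all checks of an obstruction passed, connectedness would force a single claim on all of $U$. That claim would be the true vector of shares, and a check whose base contains $\ell$ would fail. So $F$ meets every obstruction, whatever nature does.

Split the cones outside $F$ into maximal connected families. None of them is an obstruction, so the unions of their bases are pairwise disjoint coalitions. Adding singletons gives a partition into coalitions in which every cone outside $F$ with $t\le T$ has its base inside a part. The cones with $t>T$ have total weight $\lambda^T$. Therefore
\begin{equation}\label{eq:earn}
\omega(F)\ge\Phi(G,\cI)-\lambda^T.
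\end{equation}

\emph{Part (a).} A centralized team can guess correctly, so~\eqref{eq:earn} bounds $v^*$ from below at every initial state. Now let $\pi$ be $\cI$-local. Draw all shares independently and uniformly, and let nature make truthful claims. The return is $0$ unless some guess is correct. A leader never inspects all of its set $U$, since $\cI_\ell$ is closed under subsets. Given the seed and everything it has inspected, the remaining shares are independent and uniform, so its guess is correct with probability $1/Q$. If there are $J$ obstructions, some initial state thus has $v_\pi(s)\le J/Q$. Hence
\[
\loss(\pi)\ge\Phi(G,\cI)-\lambda^T-J/Q.
\]
Since $J$ does not depend on $Q$, we may let $Q\to\infty$ and then $T\to\infty$.

\emph{Part (b).} Keep only the joint action in which all guesses are $0$. For $b\in\{0,1\}$, let $\mu_b$ be the uniform law on the initial states in which all secrets equal $b$. No $S\in\cF$ contains the set $U$ of an obstruction, so $s_S$ has the same law under $\mu_0$ and $\mu_1$. Every $\cF$-additive $f$ therefore has the same mean under both laws. On the support of $\mu_0$ we have $v^*\ge\Phi(G,\cI)-\lambda^T$ by~\eqref{eq:earn}. On the support of $\mu_1$, truthful claims give $v^*=0$. Thus $2\|v^*-f\|\ge\Phi(G,\cI)-\lambda^T$, and we let $T\to\infty$.
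\end{IEEEproof}

\subsubsection{Bounded local sets}
The games just constructed store a separate share for every obstruction, so their local size grows with $k$. This leaves open the possibility that games of a fixed local size can be decentralized on every network by taking $k$ large enough. To exclude it, we replace all the secrets by one sparse linear code.

The code must have enough redundancy for a centralized team to decode it approximately, but so little that the data held by any $k$ players determine almost none of its symbols. The next lemma allocates the redundancy.

\begin{lemma}\label{lm:weights}
For every graph $G$ and every $k\ge1$, there are weights $w_i\in[0,1]$ such that $w(\cN)\ge n\,\nu_k(G)$ and $w(S)\le|\partial S|$ whenever $|S|\le k$.
\end{lemma}

Given an integer $K\ge2$, let $q$ be the least power of two with $q\ge8^{K+1}\Delta^4$, and let $\F$ be the field with $q$ elements. We consider vectors $x=(x_i)_{i\in\cN}$ with $x_i\in\F^K$. A \emph{local matrix} $M$ consists of blocks $M_i$ of at most $2K$ rows each, such that $M_ix$ depends only on $x_{N_i}$. We write $M_S$ for the rows in the blocks $i\in S$, and $e_i$ for the linear form that returns the first entry of $x_i$.

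\begin{lemma}\label{lm:code}
Let $G$ have degrees at most $\Delta$, and let $w$ be as in Lemma~\ref{lm:weights}. There are a local matrix $M$ and a set $X$ of at most $n/K$ players with the following properties.
\begin{itemize}
\item[(i)] If $|S|\le k$, the rows of $M_S$ are linearly independent.
\item[(ii)] If $|S|\le k$ and $i\notin X$, then $e_i$ is not in their span.
\item[(iii)] Every $z$ satisfies $|Mz|\ge Kw(\{i:z_i\ne0\})-5n$.
\item[(iv)] $M$ has at least $Kn+Kw(\cN)-4n$ rows.
\end{itemize}
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:weights} and~\ref{app:code}. They yield the following lower bounds.

\begin{theorem}\label{thm:bounded}
For every $\Delta$, $\epsilon\in(0,1)$, and $\eta\in(0,1]$, there are integers $A$ and $L$ with the following property. For every $G$ with degrees at most $\Delta$, every $k\ge1$, and every $\lambda\in(0,1)$, put $\beta=\nu_k(G)/5-\epsilon$. Then there are three games on $G$, each of local size at most $A$, as follows.

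(a) In the first, the transition laws do not depend on states or actions, and $r^i$ depends on no action other than $a_i$. If $\theta$ is fixed and known, a constant joint action is optimal. Yet every $k$-local policy has $\loss(\pi)\ge\beta$, and $v^*(s)-v_\pi(s)\ge\lambda\beta$ at every state $s$.

(b) In the second, $p^i$ depends only on $(s_i,a_i,\theta_i)$, the uncertainty is at most $\eta$, and every $k$-local policy has $\loss(\pi)\ge\lambda^L\beta$.

(c) In the third, there is a single joint action, the uncertainty is at most $\eta$, and every $k$-additive $f$ has $\|v^*-f\|\ge\lambda^L\beta$.
\end{theorem}

\begin{IEEEproof}
Put $K=\lceil3/\epsilon\rceil$, $L=\lceil\eta^{-1}\ln(K(\Delta+1))\rceil$, and $A=(L+1)q^{5K}$. Take $w$, $M$, and $X$ from the lemmas, and write $\nu=\nu_k(G)$. Let $y=(y_i)$ have one entry for each row of $M$, and let $a_i,x_i\in\F^K$. We think of $y$ as a commitment by nature to a vector $x$, and of $a$ as the team's guess of $x$. Define the scores
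\begin{equation}\label{eq:score}
\rho_i(y,a,x)=\frac15\Big(\frac2K|M_ix-y_i|+w_i\mathbf 1\{a_i=x_i\}\Big).
\end{equation}
They lie in $[0,1]$. Let $\rho$ be their average over the players. We need two facts.

First, for every $y$, a vector $a$ that minimizes $|Ma-y|$ satisfies
\begin{equation}\label{eq:decode}
\rho(y,a,x)\ge\nu/5-1/K\quad\text{for all }x.
\end{equation}
Indeed, with $Z=\{i:a_i\ne x_i\}$, minimality and (iii) give
\[
2|Mx-y|\ge|M(x-a)|\ge Kw(Z)-5n.
\]
Thus $5n\rho\ge w(Z)-5n/K+w(\cN\setminus Z)\ge n\nu-5n/K$.

Second, let $x$ be uniform and $y=Mx$. Suppose that each $a_i$ is computed from information independent of $x$ and from at most $k$ adaptively chosen blocks $y_j$. Then
\begin{equation}\label{eq:hide}
\E\,\rho(y,a,x)\le1/K.
\end{equation}
To see this, condition on the independent information, on the set $S$ that player $i$ inspects, and on the values it sees. Then $x$ is uniform on a coset of $\ker M_S$. If $i\notin X$, then $e_i(x)$ is uniform by (ii), so $a_i=x_i$ has probability at most $1/q$. The first term of~\eqref{eq:score} vanishes, so $\E\rho\le(1/K+1/q)/5\le1/K$.

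\emph{Part (a).} Let the action be the guess $a_i$, and let the parameter be a pair $\theta_i=(x_i,y_i')$. The next local state is $(y_i',M_ix,x_i)$, a function of $\theta_{N_i}$. The payoff is $\rho_i(y,a,x)$, where $y_i$ is the first component of the current local state. It is a function of $(s_i,a_i,s_i')$. So at each epoch nature opens its current commitment and makes a new one. If $\theta$ is fixed and known, the constant guess $a=x$ is optimal.

By~\eqref{eq:decode}, a centralized team earns at least $\nu/5-1/K$ at every epoch. Against a $k$-local policy, let nature draw independent uniform vectors $x^1,x^2,\ldots$ and play $x=x^t$ and $y'=Mx^{t+1}$ at epoch $t$. Start with commitment $Mx^1$ and all other components zero. At epoch $t$, the past and the other components of the state are independent of $x^t$, so~\eqref{eq:hide} applies. Some starting state therefore has $v_\pi(s)\le1/K$, and $\loss(\pi)\ge\nu/5-2/K\ge\beta$.

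Now fix any starting state $s$, with commitment $y$, and put $\gamma=\max_a\min_x\rho(y,a,x)$. Then
\[
v^*(s)\ge(1-\lambda)\gamma+\lambda(\nu/5-1/K).
\]
Nature can choose $x^1$ as a best response to the first action and otherwise proceed as before. This gives $v_\pi(s)\le(1-\lambda)\gamma+\lambda/K$, and the difference is at least $\lambda\beta$.

\emph{Part (b).} The local state consists of a block $y_i$ that never changes, a stored guess, a register in $\F^K$, and a clock that counts from $0$ to $L$ and then stops. At clock $0$ the action is stored as the guess. At each clock below $L$, the register is overwritten by $\theta_i\in\F^K$ with probability $\eta$ and is otherwise unchanged. The uncertainty is thus at most $\eta$. The payoff is $0$ before clock $L$. At clock $L$ it is $\rho_i$, evaluated at $y$, the stored guesses, and the registers.

Start with clocks, guesses, and registers at zero. The return is then $\lambda^L$ times the final score, so $v^*\ge\lambda^L(\nu/5-1/K)$ by~\eqref{eq:decode}. Against a $k$-local policy, take $y=Mx$ with $x$ uniform, and let nature always play $\theta=x$. For each $i$, the probability that some register in $N_i$ is never overwritten is at most $(\Delta+1)(1-\eta)^L\le1/K$. Together with~\eqref{eq:hide}, this bounds the expected return by $2\lambda^L/K$. The loss is at least $\lambda^L(\nu/5-3/K)\ge\lambda^L\beta$.

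\emph{Part (c).} Use the game of part (b) without guesses and without the second term of~\eqref{eq:score}. We compare two laws of the starting commitment: $y=Mx$ with $x$ uniform, and $y$ uniform. By (i), they have the same marginals on any $k$ players, so a $k$-additive function has the same mean under both. Under the first law, $v^*\le\lambda^L/K$ by the argument just given.

Under the second law, the probability that some $Mx$ agrees with $y$ in at least $Kn+n$ rows is at most
\[
q^{Kn}\,2^{2Kn}\,q^{-Kn-n}=(4^K/q)^n\le1/K.
\]
Outside this event, (iv) gives $\min_x|Mx-y|\ge Kw(\cN)-5n$. As $w(\cN)\le n$, the mean of this minimum is at least $Kw(\cN)-6n$. The mean of $v^*$ is therefore at least $\frac25\lambda^L(\nu-6/K)$. Half the difference between the two means is at least $\lambda^L(\nu/5-2/K)\ge\lambda^L\beta$.
\end{IEEEproof}

By Lemma~\ref{lm:compare}, part (a) matches the upper bound $\Phi_k(G)$ up to the factor $5\Gamma$ and the additive term $\epsilon$. For fixed $\lambda$, the quantity $\Gamma$ is bounded independently of $n$ on lattices of fixed dimension, and on all graphs with $\lambda(\Delta-1)<1$. The following characterization needs no such condition.

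\begin{theorem}\label{thm:dich}
Let $\mathcal G$ be a family of graphs with degrees at most $\Delta$, and fix $\lambda\in(0,1)$ and $\eta\in(0,1]$. Let $\mathcal M_A$ be the class of games on graphs in $\mathcal G$ with local size at most $A$ and uncertainty at most $\eta$. The following are equivalent.

(a) $\mathcal G$ is hyperfinite.

(b) For all $A$ and $\epsilon>0$, there is $k$ such that every game in $\mathcal M_A$ has a $k$-local policy with loss at most $\epsilon$.

(c) For all $A$ and $\epsilon>0$, there is $k$ such that in every game in $\mathcal M_A$, $v^*$ is within $\epsilon$ of a $k$-additive function.

(d) For all $A$ and $\epsilon>0$, there are $k$, $m$, and a partition of each graph in $\mathcal G$ into sets of at most $k$ players, with which Algorithm~\ref{alg} has expected loss at most $\epsilon$ in every game in $\mathcal M_A$.
\end{theorem}

\begin{IEEEproof}
Assume (a). Choosing first $t$ and then $k$ in Lemma~\ref{lm:compare} makes $\Phi_k(G)\le\epsilon/2$ for all $G\in\mathcal G$. Theorem~\ref{thm:alg} then gives (c) and (d). Statement (d) implies (b), because some output of the algorithm has loss at most the mean.

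Suppose that (a) fails. Since $\nu_k$ is nonincreasing in $k$, there is $\nu>0$ such that for every $k$ some $G\in\mathcal G$ has $\nu_k(G)\ge\nu$. Apply Theorem~\ref{thm:bounded} with $\epsilon=\nu/10$. The resulting $A$ and $L$ do not depend on $k$, and for every $k$ its parts (b) and (c) give games in $\mathcal M_A$ with loss, respectively error, at least $\lambda^L\nu/10$. So (b) and (c) both fail.
\end{IEEEproof}

\begin{remark}
The partition used by Algorithm~\ref{alg} does not depend on the payoffs or transition laws, so it can be chosen once for a given network and discount factor. With connected parts of at most $k$ players, the output is a $(k-1)$-hop policy. Conversely, an $R$-hop policy is $\Delta^{R+1}$-local. Theorem~\ref{thm:dich}(b) may therefore be stated equivalently with $R$-hop policies. The cost of solving~\eqref{eq:bell} is independent of $n$, but its state space is exponential in $k$.
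\end{remark}

\section{Examples}
We evaluate the results on three kinds of networks.

\emph{Rings.} Let $G$ be a cycle, and let $k$ be an even divisor of $n$ with $n\ge2k$. For $k$-local policies, and for $R$-hop policies with $R=k-1$, the connected coalitions are the arcs of at most $k$ players. In an arc of $j$ players, the numbers $h_i$ are the first $j$ terms of $1,1,2,2,\ldots$. The average of $\lambda^{h_i-1}$ is nonincreasing in $j$, so arcs of $k$ players are optimal and
\begin{equation}\label{eq:ring}
\Phi_k(G)=\frac{2(1-\lambda^{k/2})}{k(1-\lambda)}.
\end{equation}
By Theorem~\ref{thm:exact}, this is the exact worst-case loss. Table~\ref{tab} lists some values.

The worst-case error of a $k$-additive value function is half of~\eqref{eq:ring}, even with a single joint action. For comparison, consider a game with a single joint action and no uncertainty. Truncating the return after epoch $R$ gives a $(2R+1)$-additive function with error at most $\lambda^R$. Uncertainty thus turns exponential decay into decay of order $1/k$.

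\begin{table}[htbp]
\centering
\caption{The worst-case loss~\eqref{eq:ring} on a ring.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$\lambda$&$k=10$&$k=10^2$&$k=10^3$&$k=10^4$\\
\midrule
0.95&0.905&0.369&0.040&0.004\\
0.97&0.942&0.521&0.067&0.007\\
0.99&0.980&0.790&0.199&0.020\\
\bottomrule
\end{tabular}
\end{table}

\emph{Planar networks.} Planar graphs of bounded degree are hyperfinite by the separator theorem~\cite{lt}. Algorithm~\ref{alg} therefore reaches any fixed accuracy on them with bounded coalitions. No assumption on the strength of the interactions or the size of the uncertainty is needed.

\emph{Expanders.} Suppose that $|\partial S|\ge\alpha|S|$ whenever $|S|\le n/2$, and let $k\le n/2$. If deleting $X$ leaves components of at most $k$ vertices, then summing over the components gives $\Delta|X|\ge\alpha(n-|X|)$. Hence $\nu_k(G)\ge\alpha/(\alpha+\Delta)$. By Theorem~\ref{thm:bounded}(a), games of constant local size force a constant loss even when every player inspects half of the network at every epoch.

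\section{Conclusions and future work}
The worst-case price of decentralization in robust team Markov games on a network is the discounted perimeter of the best partition into coalitions. On bounded-degree families with bounded local sets, this price can be made arbitrarily small with boundedly many observations exactly when the family is hyperfinite, and the required policies can then be learned within the coalitions. For the network model considered here, this answers the question on decentralized robust learning raised in~\cite{hcw}.

Three questions remain. The exact formula uses unrestricted local sets, and we do not know the exact loss for a prescribed small size, such as binary states and actions. We have not determined the optimal dependence on a small uncertainty $\eta$. Finally, our lower bounds concern the worst game on a network, so it is natural to ask which payoff structures, for instance those of social dilemmas, can be decentralized robustly even on expanders.

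\appendix
We prove the four lemmas in order.

\subsection{Proof of Lemma~\ref{lm:compare}}\label{app:compare}
Given a partition attaining $\Phi_k(G)$, delete the players with $h_i=1$. There are at most $n\Phi_k(G)$ of them, and adjacent remaining players lie in the same part. This proves the first inequality.

Conversely, let $X$ be a deleted set attaining $\nu_k(G)$. Partition $\cN$ into the components of $G-X$ and the singletons of $X$. For $i\notin X$ we have $h_i=\dist(i,X)$. At most $\Delta^{t+1}|X|$ players are within distance $t$ of $X$, and every other player has $\lambda^{h_i-1}\le\lambda^t$. This proves the second inequality. The last one follows by summing $\lambda^{h_i-1}\le\sum_{j\in X}\lambda^{\dist(i,j)-1}$ over $i\notin X$ and adding at most $1$ for each $i\in X$.

\subsection{Proof of Lemma~\ref{lm:sandwich}}\label{app:sandwich}
Put $u(s)=\frac1n\sum_Cv_C^d(s_C)$. When the team plays $d(s)$ and nature plays any $\theta$, the true values on $\partial C$ together with $\theta_C$ form a scenario for $C$. Summing the defining equations of the functions $v_C^d$ gives
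\[
\E\big[(1-\lambda)r_t+\lambda u(s(t+1))\mid s(t)=s,\theta\big]\ge u(s).
\]
Iterating this inequality proves~\eqref{eq:low}.

For~\eqref{eq:up}, let the team use a robust team-optimal stationary policy. Nature maintains a shadow state $\tilde s(t)$, with $\tilde s(1)=s(1)$. After seeing $a(t)$, it chooses for each $C\in\Pi$ a scenario $\zeta_C$ that minimizes $\psi_C(v_C;\tilde s_C(t),a_C(t),\cdot)$. It plays the components $\theta_C$ of these scenarios in the real game. For $i\in C$, the shadow transition law and payoff are computed from $(\tilde s_C(t),a_C(t),\zeta_C)$. If the shadow and real arguments of $p^i$ coincide, nature sets $\tilde s_i(t+1)=s_i(t+1)$. Otherwise it draws $\tilde s_i(t+1)$ independently from the shadow law.

Given the real and shadow histories, the next shadow states are independent and have their shadow laws. By~\eqref{eq:bell}, the minimized value of $\psi_C$ is at most $v_C(\tilde s_C(t))$, whatever $a_C(t)$ is. Iterating, the expected normalized shadow return of the members of $C$ is at most $v_C(s_C)$ in total.

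We claim that $\tilde s_i(t+1)=s_i(t+1)$ whenever $0\le t<h_i$. This is clear for $t=0$. If $1\le t<h_i$, then $N_i$ lies in the part of $i$, and every $j\in N_i$ has $h_j\ge h_i-1>t-1$. By induction, the real and shadow arguments of $p^i$ coincide at epoch $t$, which proves the claim. The same reasoning shows that the real and shadow payoffs of $i$ agree at all epochs $t<h_i$. At later epochs they differ by at most $1$, and these epochs have total normalized weight $\lambda^{h_i-1}$. Averaging over the players proves~\eqref{eq:up}.

\subsection{Proof of Lemma~\ref{lm:weights}}\label{app:weights}
Maximize $w(\cN)$ subject to $0\le w_i\le1$ and $w(S)\le|\partial S|$ for $1\le|S|\le k$. By linear programming duality, the optimum equals
\[
\sum_iz_i+\sum_Sy_S|\partial S|
\]
for some $z_i,y_S\ge0$ with $z_i+\sum_{S\ni i}y_S\ge1$ for all $i$. Put $\alpha_i=\sum_{S\ni i}y_S$ and $b_i=\sum_{S:\,i\in\partial S}y_S$. The optimum is then $\sum_i(z_i+b_i)$.

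Give each $S$ with $y_S>0$ an independent exponential clock of rate $y_S$. Let $S(i)$ be the first set to ring among those with $i\in S\cup\partial S$. Delete $i$ if there is no such set or if $i\in\partial S(i)$. If two adjacent players $i$ and $j$ survive, then each of $S(i)$ and $S(j)$ is a candidate for both players, so $S(i)=S(j)$. Every surviving component thus lies in one set $S$ and has at most $k$ vertices.

If $\alpha_i+b_i\ge1$, player $i$ is deleted with probability $b_i/(\alpha_i+b_i)\le b_i$. Otherwise it survives with probability at least $\alpha_i$, so it is deleted with probability at most $1-\alpha_i\le z_i$. The expected number of deleted players is therefore at most the optimum, and it is at least $n\nu_k(G)$.

\subsection{Proof of Lemma~\ref{lm:code}}\label{app:code}
Start with a random local matrix $M'$. Its block $i$ has
\[
c_i=K+\lfloor Kw_i\rfloor-1\le2K
\]
rows, and its coefficients on $x_{N_i}$ are independent and uniform in $\F$. We have $c_i\ge K+Kw_i-2$. For $|S|\le k$, Lemma~\ref{lm:weights} gives
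\begin{equation}\label{eq:hall}
c(S)\le K|S\cup\partial S|-|S|.
\end{equation}

\emph{Local relations are rare.} Let $G^2$ join the players at distance one or two in $G$. Its degrees are at most $\Delta^2$. The \emph{support} of a row vector $u$ is the set of blocks in which it is nonzero. Let $X$ be the set of players $i$ for which there is $u\ne0$ with $uM'\in\{0,e_i\}$ whose support $S$ has at most $k$ players, is connected in $G^2$, and meets $N_i$.

For a fixed $u$ with support $S$, the form $uM'$ is uniform among the linear forms in $x_{S\cup\partial S}$. There are at most $q^{c(S)}$ such vectors $u$. By~\eqref{eq:hall}, a given $S$ places $i$ in $X$ with probability at most $2q^{-|S|}$. A connected set of $j$ players is traced by a walk of length $2(j-1)$ from any of its members. So at most $(\Delta+1)\Delta^{4(j-1)}$ such sets meet $N_i$, and
\[
\Pr(i\in X)\le\frac{2(\Delta+1)}q\sum_{j\ge0}\Big(\frac{\Delta^4}q\Big)^j\le\frac1{2K}.
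\]
By Markov's inequality, $|X|\le n/K$ with probability at least $1/2$.

\emph{No vector annihilates too many rows.} Fix $z$ and let $Z=\{i:z_i\ne0\}$. The $c(Z)\le2Kn$ entries of $M'_Zz$ are independent and uniform. The probability that at least $K|Z|+n$ of them vanish is at most $2^{2Kn}q^{-K|Z|-n}$. There are $2^n$ sets $Z$, and at most $q^{K|Z|}$ vectors $z$ for each. So, except with probability $(2^{2K+1}/q)^n\le1/4$, every $z$ satisfies
\[
|M'z|\ge c(Z)-K|Z|-n\ge Kw(Z)-3n.
\]

\emph{The matrix $M$.} Fix $M'$ with both properties, and obtain $M$ by removing the blocks of the players in $X$. At most $2K\cdot n/K=2n$ rows are removed, which gives (iii) and (iv).

Let $u\ne0$ be supported on at most $k$ remaining blocks, and split it according to the components of its support in $G^2$. The corresponding sets $S\cup\partial S$ are disjoint, so the pieces give linear forms in disjoint sets of variables. If $uM=0$, every piece gives the zero form. The support of $u$ then lies in $X$, which is impossible. This proves (i). If $uM=e_i$, the piece with $i\in S\cup\partial S$ gives $e_i$, so $i\in X$. This proves (ii).

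\end{document}
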